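\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\longthmtitle}[1]{\mbox{}\emph{(#1):}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
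\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\demo}{\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Anytime Safe Reinforcement Learning across Disconnected
  Safe Sets:\\ The Exact Horizon Exponent for Ergodic, Atomless
  Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  This paper studies how many episodes constrained reinforcement
  learning needs to approach a globally optimal policy when every
  executed policy must be safe. We consider bounded costs, a safe
  initial policy, a compact policy family of fixed dimension with
  Lipschitz log-probabilities, and learners that must be safe, with a
  given confidence, in every environment. We give an off-policy
  algorithm that is safe at all times with that confidence and, almost
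  surely, does asymptotically as well as every strictly safe policy of
  the family. In each environment with atomless transitions and initial
  state, no learner that keeps a small safety margin is faster by more
  than a factor polynomial in the horizon and the inverse margin. If
  the environment is also uniformly ergodic and satisfies a constraint
  qualification and an identifiability condition, the optimal number of
  episodes is $\exp(H\Gamma+o(H))$, where $H$ is the effective horizon.
  The exponent $\Gamma$ is explicit. It is the cost of the hardest jump
  on the best route between components of the safe set, where a jump
  costs the relative entropy rate between its endpoints times
  $\log(1+1/\mu)$ and $\mu$ is the safety margin at the landing point.
  Anytime safety thus has an exponential price exactly when the target
  lies outside the initial component. The price becomes polynomial if
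  the policy may be switched once during an episode. The results concern
  episode counts; the algorithm enumerates a grid of parameters.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent improves its policy by trying
it out. When the trials run on physical equipment, one wants all the
policies tried to satisfy the safety constraints. Algorithms with this
property are called \emph{anytime}. The constraints are nonconvex in the
policy parameter, so the safe parameters can form several separate
regions, and the best policy need not lie in the region where learning
starts. An algorithm that takes small safe steps never leaves that
region. Off-policy data offer a way out, because episodes of one policy
carry information about policies that have never been run. This paper
determines how far this information can take an anytime algorithm, and
at what cost.

\subsubsection*{Literature Review}

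Our starting point is the work of Mestres, Marzabal, and
Cort\'es~\cite{MMC}; see also~\cite{MMC-l4dc,Mestres26}. It combines a
robust version of the safe gradient flow~\cite{AC24} with importance
sampling, and studies safety over finitely many iterations and
convergence to Karush-Kuhn-Tucker (KKT) points. Its sufficient number of
off-policy episodes is proportional to $\nu^{-2(T+1)}$, where $T$ is the
episode horizon and $\nu$ is a lower bound on the action probabilities.
This raises two questions. Can off-policy data take an anytime algorithm
beyond KKT points? Is an exponential cost intrinsic and, if so, what is
the true exponent?

Trust-region and log-barrier methods~\cite{CPO,UAKK} are also local.
Their global guarantees, such as~\cite{NK}, use assumptions under which
stationary points are nearly optimal. Globally optimal safe learning is
possible in finite models, at a cost that grows with the number of
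states~\cite{LZKKT}. One can also test untried policies by mixing them
with a safe fallback~\cite{QLWY}, but then the executed policy is safe
only on average over the mixture. In black-box optimization,
SafeOpt~\cite{SafeOpt} optimizes over a set obtained by iterating a
one-step certification operator, an idea that we reuse.
GoSafe~\cite{GoSafe} reaches disconnected safe regions by switching to a
backup policy during an episode, under regularity assumptions on the
dynamics.

Our estimator is assembled from known parts: per-decision
weights~\cite{PSS}, mixture weights~\cite{VG}, and truncation with a
worst-case charge for the discarded mass~\cite{Bottou,TTG}. Repeated
policy updates based on such bounds appear in~\cite{TTG2}. Chatterjee
and Diaconis~\cite{CD} showed that, under a concentration condition, the
sample size needed by importance sampling is exponential in relative
entropy. Lower bounds for off-policy evaluation from a given behavior
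policy appear in~\cite{JL,WAD}. Hiding a latent state in a large
observation space is a known device in agnostic RL~\cite{SDMMS,JLRSS}.
Exponents given by the worst obstacle on the best route are familiar
from simulated annealing~\cite{Hajek}. To our knowledge, no earlier work
gives matching bounds, for an individual environment and over all
learners, on the cost of moving between safe regions.

\subsubsection*{Statement of Contributions}

We consider bounded costs, a safe initial policy, and a compact
$d$-dimensional policy family with Lipschitz log-probabilities. Learners
must be safe without prior knowledge of the environment. Below,
``polynomial'' refers to fixed~$d$; the degrees grow linearly with~$d$.
\begin{enumerate}
\item We define a deterministic set of policies that can be reached
  safely with a given sampling budget. We give an algorithm that is safe
  at all times with prescribed probability and certifies this whole set
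  with polynomial overhead. Almost surely, it does asymptotically as
  well as every strictly safe policy (Theorem~\ref{th:upper}).
\item We prove a converse for every environment with atomless
  transitions and initial state. A safe learner that starts from a
  strictly safe policy and has a polynomially smaller budget is unlikely
  to leave this set (Theorem~\ref{th:lower}). Our algorithm therefore
  matches, up to a factor polynomial in $T$ and $1/\epsilon$, every
  learner that keeps a safety margin $\epsilon$, including learners
  designed for the environment at hand (Corollary~\ref{cor:instance}).
\item Assuming also uniform ergodicity, a constraint qualification, and
  identifiability across components, we compute the cost. For discount
  factor $1-1/H$ and $H\log H\le T\le H^2$, it is $\exp(H\Gamma+o(H))$
  with
  \[
    \Gamma=\min_{\text{routes}}\ \max_{\text{jumps }\vartheta\to\theta}\
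    \kappa(\theta\|\vartheta)\,\log\Big(1+\frac1{\mu(\theta)}\Big).
  \]
  Here $\kappa$ is the relative entropy rate, $\mu$ is the long-run
  safety margin, and travel inside a component of the safe set is free.
  Under a growth condition at the hardest jump, the cost is
  $e^{H\Gamma}$ up to polynomial factors (Theorem~\ref{th:law}).
\item In the same regime, we show that the cost becomes polynomial if
  the learner may switch policies once during an episode
  (Corollary~\ref{cor:switch}).
\end{enumerate}

\section{Preliminaries}

\emph{Notation:} We write $[q]=\{1,\dots,q\}$, $\norm{\cdot}$ for the
Euclidean norm, $\one\{\cdot\}$ for indicators, and $\log$ for the
natural logarithm. The total variation distance between two probability
measures is the largest difference between the probabilities that they
assign to an event. A measure is \emph{atomless} if every point has
measure zero. The probabilistic inequalities that we use are stated in
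Lemma~\ref{lem:ineq}.

\subsubsection*{Constrained Markov Decision Processes}

Fix standard Borel spaces $\Sc$ of states and $\Ac$ of actions. A
constrained Markov decision process (CMDP) on these spaces is a tuple
$\Mc=(\eta,P,R_0,\dots,R_q)$. Here $\eta$ is the law of the initial
state, $P(\cdot|s,a)$ is the transition kernel, and
$R_j:\Sc\times\Ac\times\Sc\to[-1,1]$ are measurable costs. The cost
$R_0$ is the negative of the reward, and $R_1,\dots,R_q$ define the
constraints. An episode is a sequence $(s_0,a_0,\dots,s_T,a_T,s_{T+1})$,
together with the realized costs $R_{j,t}=R_j(s_t,a_t,s_{t+1})$.

\subsubsection*{Constraint Qualification}

A system of continuously differentiable inequalities $g_j\le0$ satisfies
the Mangasarian-Fromovitz constraint qualification (MFCQ) at a feasible
point $\theta$ if some vector $\xi$ has $\nabla g_j(\theta)^\top\xi<0$
for all $j$ with $g_j(\theta)=0$.

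\section{Problem Statement}

Policies are indexed by a compact set $\Theta\subset\real^d$ of
diameter~$D$. At time $t$, policy $\theta$ draws its action from a
positive measurable density $\pi_{\theta,t}(\cdot|s_t)$ with respect to a
fixed measure on~$\Ac$. We write $\Prob_\theta$ and $\E_\theta$ for
probability and expectation over an episode of this policy.

\begin{assumption}\longthmtitle{Lipschitz log-probabilities}\label{as:lip}
  There is $G>0$ such that
  $|\log\pi_{\theta,t}(a|s)-\log\pi_{\vartheta,t}(a|s)|\le
  G\norm{\theta-\vartheta}$ for all $\theta,\vartheta,t,s,a$.
\end{assumption}

Assumption~\ref{as:lip} is in force throughout. It follows from the
bounded-score assumption of~\cite{MMC}. Given a discount factor
$\gamma\in(0,1)$, define the normalized values
\[
  V_j(\theta)=(1-\gamma)\,\E_\theta\sum_{t=0}^T\gamma^tR_{j,t},
  \qquad \bar V(\theta)=\max_{j\in[q]}V_j(\theta).
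\]
The goal is to minimize $V_0$ subject to $\bar V\le0$. We call $\theta$
\emph{safe} if $\bar V(\theta)\le0$, \emph{strictly safe} if
$\bar V(\theta)<0$, and \emph{$\epsilon$-safe} if
$\bar V(\theta)\le-\epsilon$.

A \emph{learner} knows $\Sc,\Ac,q,\gamma,T$, the policy family, and an
initial parameter $\theta_0\in\Theta$. Before each episode it selects a
parameter as a measurable, possibly randomized, function of the earlier
episodes. It then executes that policy and observes the episode. We
count any policy that the learner proposes as executed.

For $\epsilon\ge0$, a learner is \emph{$(\delta,\epsilon)$-safe} if, in
every CMDP on $(\Sc,\Ac)$ in which $\theta_0$ is $\epsilon$-safe,
\[
  \Prob(\text{all policies ever executed are $\epsilon$-safe})\ge1-\delta.
\]
We abbreviate $(\delta,0)$-safe as \emph{$\delta$-safe}.

\begin{problem}\label{prob}
  Given a CMDP $\Mc$ and a level $y$, determine how many episodes a
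  $\delta$-safe learner needs in $\Mc$ to execute a safe policy with
  $V_0\le y$. Design a learner that attains this number without
  knowing $\Mc$ or~$y$.
\end{problem}

\begin{remark}\longthmtitle{Scope of the safety requirement}\label{rem:scope}
  {\rm As in~\cite{MMC}, each executed parameter must itself be safe,
    and the guarantee may not rely on structure in the transition
    kernel. Both features matter for our lower bounds. In particular,
    Assumptions~\ref{as:atomless}--\ref{as:geometry} below describe the
    CMDP in which we measure a learner's speed. The learner must remain
    safe in CMDPs that violate them. Prior knowledge of a small state
    space or of a mixing bound changes the problem,
    cf.~\cite{LZKKT,HW}. \demo}
\end{remark}

\section{The Safely Reachable Set}

Here we define the deterministic object that governs
Problem~\ref{prob}. Let
$p_\theta^t=\prod_{k=0}^t\pi_{\theta,k}(a_k|s_k)$. The learner can
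compute this quantity, and $p_\theta^t/p_\vartheta^t$ is the likelihood
ratio between $\theta$ and $\vartheta$ for the episode up to $s_{t+1}$.
If $\norm{\theta-\vartheta}\le r/(G(T+1))$, then
\begin{equation}\label{eq:lip}
  e^{-r}\le p_\theta^t/p_\vartheta^t\le e^r\quad(t\le T),
  \qquad |\E_\theta J-\E_\vartheta J|\le2r
\end{equation}
for every function $J$ of the episode with $|J|\le1$. The second bound
holds because the total variation distance is at most $1-e^{-r}\le r$.

An \emph{alarm time} is a function $\sigma$ of the episode, with values
in $\{0,\dots,T+1\}$, such that $\{\sigma\le t\}$ is determined by
$(s_0,a_0,\dots,s_t,a_t)$. Charging the worst possible cost from the
alarm onward gives
\begin{equation}\label{eq:J}
  J_j(\sigma)=(1-\gamma)\sum_{t=0}^T\gamma^t
  \big(R_{j,t}\one\{t<\sigma\}+\one\{t\ge\sigma\}\big)\in[-1,1].
\end{equation}
This quantity is nonincreasing in $\sigma$, and
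$\E_\theta J_j(T+1)=V_j(\theta)$.

For a nonempty set $U\subset\Theta$ and $L\ge0$, define
\begin{align*}
  \sigma(\theta,U,L)&=\min\Big\{t\le T:\
    p_\theta^t>e^L\sup_{\vartheta\in U}p_\vartheta^t\Big\},\\
  W_j(\theta|U,L)&=\E_\theta J_j(\sigma(\theta,U,L)),\qquad
  \bar W(\theta|U,L)=\max_{j\in[q]}W_j(\theta|U,L).
\end{align*}
In definitions of alarm times, the minimum of the empty set is $T+1$.
Informally, $\sigma(\theta,U,L)$ is the time at which an episode of
$\theta$ stops resembling anything seen in $e^L$ episodes of policies
in~$U$. The \emph{pessimistic value} $W_j$ satisfies $W_j\ge V_j$ and is
nonincreasing in $U$ and~$L$.

Call $U$ \emph{$(L,\epsilon)$-saturated} if it contains $\theta_0$ and
every $\theta$ with $\bar W(\theta|U,L)\le-\epsilon$. The set $\Theta$ is
saturated. By monotonicity, so is any intersection of saturated sets.
The \emph{safely reachable set} $\Rc(L,\epsilon)$ is the smallest
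$(L,\epsilon)$-saturated set. By minimality, it consists of $\theta_0$
and a sublevel set of the Borel function
$\bar W(\cdot|\Rc(L,\epsilon),L)$, so it is a Borel set.

\begin{lemma}\longthmtitle{Safe paths are reachable}\label{lem:path}
  Let $L\ge1$. A continuous path of $\epsilon$-safe parameters that
  starts in $\Rc(L,\epsilon)$ lies in $\Rc(L,\epsilon)$.
\end{lemma}
\begin{proof}
  Let $\vartheta\in\Rc(L,\epsilon)$ and
  $\norm{\theta-\vartheta}\le1/(G(T+1))$. By~\eqref{eq:lip},
  $\sigma(\theta,\Rc(L,\epsilon),L)=T+1$. Hence the pessimistic and true
  values of $\theta$ agree, and $\theta\in\Rc(L,\epsilon)$ if it is
  $\epsilon$-safe. Each point of the path is reached in finitely many
  such steps.
\end{proof}

\section{Certify-and-Expand Reinforcement Learning}

Our algorithm, Certify-and-Expand RL (CE-RL), is an empirical version of
the construction of $\Rc(L,\epsilon)$. It runs in stages $k=1,2,\dots$,
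each made of rounds of $2^k$ episodes.

\subsubsection*{Grids}

Let $\Pc_k$ be the partition of $\Theta$ induced by the standard grid of
half-open cubes of side $2^{-k}/(\sqrt d\,G(T+1))$. These partitions are
nested, and the cells of $\Pc_k$ have diameter at most
$2^{-k}/(G(T+1))$. Fix a point in each cell and call it the center. We
write $[\theta]_k$ for the center of the cell of $\Pc_k$ that
contains~$\theta$. The cells of $\Pc_0$ are called \emph{coarse}. We
have
\[
  \Nc:=|\Pc_0|\le\big(2+\sqrt d\,GD(T+1)\big)^d,
  \qquad |\Pc_k|\le2^{kd}\Nc.
\]

\subsubsection*{Upper bounds on the value functions}

In each round the learner holds a set $B$ of at most $\Nc$ behavior
policies. It generates $2^k$ episodes, each with a policy drawn
independently and uniformly from~$B$. For a center $\theta'$ of $\Pc_k$
and a threshold $\Lambda$, it computes from each episode
\begin{gather*}
  w_t=\frac{p_{\theta'}^t}{|B|^{-1}\sum_{\vartheta\in B}p_\vartheta^t},
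  \qquad \sigma_\Lambda=\min\{t\le T:w_t>\Lambda\},\\
  X_j=(1-\gamma)\sum_{t=0}^T\gamma^tw_t\one\{t<\sigma_\Lambda\}(1-R_{j,t}).
\end{gather*}
Let $\widehat X_j(\theta',\Lambda)$ be the average of $X_j$ over the
round, and set $u_k=\log\big(2^{k(d+3)}(q+1)\Nc^2/\delta\big)$. Call
$\Lambda\in\{1,2,4,\dots\}$ \emph{admissible} if $\Lambda u_k\le2^k$.
For $\theta\in\Theta$ and $j\in\{0\}\cup[q]$, define
\begin{equation}\label{eq:ucb}
  \widehat V_j(\theta)=2^{1-k}+\min_{\Lambda\text{ admissible}}
  \Big\{1-\gamma^{T+1}-\widehat X_j([\theta]_k,\Lambda)
  +5\sqrt{\Lambda u_k2^{-k}}\Big\},
\end{equation}
with value $+\infty$ if no threshold is admissible. These functions are
constant on the cells of $\Pc_k$, so each step of
Algorithm~\ref{alg} is a finite computation. Ties are broken by a fixed
rule.

\begin{algorithm}[htb]
  \caption{\texttt{CE-RL}}\label{alg}
  \begin{algorithmic}[1]
    \State \textbf{Input}: $\theta_0$, $\delta\in(0,1)$
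    \For{$k=1,2,\dots$}
      \State $B\gets\{\theta_0\}$
      \Repeat
        \State Generate $2^k$ new episodes from $B$ and
        compute~\eqref{eq:ucb}
        \State $Q_k\gets\{\theta_0\}\cup
        \{\theta:\widehat V_j(\theta)\le0\ \text{for all }j\in[q]\}$
        \State Add to $B$ one point of $Q_k$ from each coarse cell that
        meets $Q_k$ but not $B$
      \Until{no point is added}
      \State Execute once a minimizer $\widehat\theta_k$ of
      $\widehat V_0$ over $Q_k$
    \EndFor
  \end{algorithmic}
\end{algorithm}

The set $B$ never has two points in one coarse cell. Hence $|B|\le\Nc$,
and a stage has at most $\Nc$ rounds.

\section{Anytime Safety and Optimality Guarantees of CE-RL}

We first study the bounds~\eqref{eq:ucb}. We then show that CE-RL
certifies the safely reachable set, and that other safe learners are
confined to it.

\subsection{Statistical Properties of the Upper Bounds}

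\begin{proposition}\longthmtitle{Validity and accuracy}\label{prop:ucb}
  In every CMDP and for every $k$, there is an event $\Ec_k$ of
  probability at least $1-2^{-k}\delta$ on which the following hold in
  every round of stage $k$, for all $\theta\in\Theta$ and
  $j\in\{0\}\cup[q]$.
  \begin{enumerate}
  \item\label{it:valid} $V_j(\theta)\le\widehat V_j(\theta)$.
  \item\label{it:accurate} Let $U_B$ be the union of the coarse cells
    that meet the set $B$ used in the round. If $L\ge0$ and
    $\epsilon\in(0,1]$ satisfy
    \begin{equation}\label{eq:stage}
      2^k\ge6000\,\Nc e^Lu_k/\epsilon^2,
    \end{equation}
    then $\widehat V_j(\theta)\le W_j(\theta|U_B,L)+\epsilon$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Condition on the data that precede a round, and fix $\theta'$, $j$,
  and an admissible $\Lambda$. The episodes of the round are independent
  and identically distributed. The weight $w_t$ is the density of
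  $\Prob_{\theta'}$ with respect to their law, for the episode up to
  $s_{t+1}$. Therefore
  \[
    \E X_j=(1-\gamma)\,\E_{\theta'}\sum_{t=0}^T\gamma^t
    \one\{t<\sigma_\Lambda\}(1-R_{j,t})
    =1-\gamma^{T+1}-\E_{\theta'}J_j(\sigma_\Lambda).
  \]
  Since $0\le X_j\le2\Lambda$ and $\E X_j\le2$, the variance of $X_j$ is
  at most $4\Lambda$. By Bernstein's inequality and admissibility, with
  probability at least $1-2e^{-u_k}$,
  \begin{equation}\label{eq:conc}
    \big|1-\gamma^{T+1}-\widehat X_j(\theta',\Lambda)
    -\E_{\theta'}J_j(\sigma_\Lambda)\big|
    \le\sqrt{8\Lambda u_k2^{-k}}+\tfrac43\Lambda u_k2^{-k}
    \le5\sqrt{\Lambda u_k2^{-k}}.
  \end{equation}
  Let $\Ec_k$ be the event that~\eqref{eq:conc} holds for all rounds,
  centers, indices $j$, and admissible thresholds. There are at most
  $\Nc\cdot2^{kd}\Nc\cdot(q+1)(k+1)$ combinations. Thus $\Ec_k$ fails
  with probability at most $2(k+1)8^{-k}\delta\le2^{-k}\delta$. Below,
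  $\theta'=[\theta]_k$.

  \ref{it:valid}: By~\eqref{eq:lip},
  $V_j(\theta)\le V_j(\theta')+2^{1-k}\le
  \E_{\theta'}J_j(\sigma_\Lambda)+2^{1-k}$ for every $\Lambda$. Now
  apply~\eqref{eq:conc}.

  \ref{it:accurate}: Let $\Lambda$ be the power of two in
  $[e^{L+2}\Nc,2e^{L+2}\Nc)$. Then $\Lambda\le15\Nc e^L$, so $\Lambda$
  is admissible by~\eqref{eq:stage}. Put $\sigma=\sigma(\theta,U_B,L)$.
  For $t<\sigma$, two uses of~\eqref{eq:lip} give
  \[
    p_{\theta'}^t\le e\,p_\theta^t
    \le e^{L+1}\sup_{\vartheta\in U_B}p_\vartheta^t
    \le e^{L+2}\max_{\vartheta\in B}p_\vartheta^t,
  \]
  so $w_t\le\Lambda$. Hence $\sigma_\Lambda\ge\sigma$, and
  $\E_{\theta'}J_j(\sigma_\Lambda)\le\E_{\theta'}J_j(\sigma)\le
  W_j(\theta|U_B,L)+2^{1-k}$. With~\eqref{eq:conc}, this yields
  \[
    \widehat V_j(\theta)\le W_j(\theta|U_B,L)
    +10\sqrt{\Lambda u_k2^{-k}}+2^{2-k}.
  \]
  Each of the last two terms is at most $\epsilon/2$
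  by~\eqref{eq:stage}.
\end{proof}

\subsection{Safety and Convergence Guarantees}

\begin{theorem}\longthmtitle{Safety and global convergence}\label{th:upper}
  Suppose Assumption~\ref{as:lip} holds, and run CE-RL in any CMDP in
  which $\theta_0$ is safe. There is an event of probability at least
  $1-\delta$ on which:
  \begin{enumerate}
  \item\label{it:safe} all executed policies are safe;
  \item\label{it:reach} for all $L\ge0$ and $\epsilon\in(0,1]$, within
    \begin{equation}\label{eq:budget}
      O\Big(\frac{d\,\Nc^2e^L}{\epsilon^2}
      \Big(L+\log\frac{2dq\Nc}{\epsilon\delta}\Big)\Big)
    \end{equation}
    episodes, CE-RL completes a stage $k$ with
    $\Rc(L,\epsilon)\subset Q_k$ and
    $V_0(\widehat\theta_k)\le\inf_{\Rc(L,\epsilon)}V_0+\epsilon$. The
    constant in~\eqref{eq:budget} is absolute.
  \end{enumerate}
  In particular, CE-RL is $\delta$-safe. Moreover, almost surely,
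  $\widehat\theta_k$ is safe for all large $k$ and
  \begin{equation}\label{eq:global}
    \limsup_{k\to\infty}V_0(\widehat\theta_k)\le
    \inf\{V_0(\theta):\theta\in\Theta,\ \bar V(\theta)<0\}.
  \end{equation}
\end{theorem}
\begin{proof}
  We use the event $\bigcap_k\Ec_k$.

  \ref{it:safe}: Each executed policy is $\theta_0$ or satisfied
  $\widehat V_j\le0$ for all $j\in[q]$ in some round. It is safe by
  Proposition~\ref{prop:ucb}\ref{it:valid}.

  \ref{it:reach}: Let $k$ satisfy~\eqref{eq:stage} and consider the last
  round of stage~$k$. No point is added, so $Q_k\subset U_B$. If
  $\bar W(\theta|Q_k,L)\le-\epsilon$, then
  $\bar W(\theta|U_B,L)\le-\epsilon$, and $\theta\in Q_k$ by
  Proposition~\ref{prop:ucb}\ref{it:accurate}. Thus $Q_k$ is saturated
  and contains $\Rc(L,\epsilon)$. Every $\theta\in Q_k$ lies in $U_B$,
  so $W_0(\theta|U_B,L)=V_0(\theta)$. For such $\theta$,
  \[
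    V_0(\widehat\theta_k)\le\widehat V_0(\widehat\theta_k)
    \le\widehat V_0(\theta)\le V_0(\theta)+\epsilon.
  \]
  To count episodes, put $A=6000\Nc e^L/\epsilon^2$ and take the first
  $k$ that satisfies~\eqref{eq:stage}. Since $u_k\le ku_1$, we have
  $k=O(\log(Au_1))$, and hence
  $u_k=O\big(d(L+\log(2dq\Nc/(\epsilon\delta)))\big)$. By minimality,
  $2^k\le2Au_k$. The first $k$ stages use at most $4\Nc2^k$ episodes,
  which gives~\eqref{eq:budget}.

  The conclusions about stage $k$ used only $\Ec_k$. By the
  Borel-Cantelli lemma, $\Ec_k$ holds for all large $k$ almost surely.
  For $L=GD(T+1)$, pessimistic and true values agree, so
  $\Rc(L,\epsilon)$ contains all $\epsilon$-safe policies. For each
  $\epsilon$, condition~\eqref{eq:stage} holds for all large~$k$. This
  proves~\eqref{eq:global}.
\end{proof}

If the strictly safe policies are dense in the safe set,
then~\eqref{eq:global} says that $V_0(\widehat\theta_k)$ converges to the
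global constrained minimum.

\subsection{Limits of Safe Learners}

\begin{assumption}\longthmtitle{Atomless dynamics}\label{as:atomless}
  In $\Mc$, the measure $\eta$ and all measures $P(\cdot|s,a)$ are
  atomless.
\end{assumption}

This holds, for instance, if one coordinate of the state is always
perturbed by independent noise with a density.

Given an alarm time $\tau$, let $\Mc^\tau$ be the environment that
behaves like $\Mc$, except that it reports $R_{j,t}=1$ for all $j\in[q]$
and $t\ge\tau$. Its constraint values are
$V_j^\tau(\theta)=\E_\theta J_j(\tau)$, and we put
$\bar V^\tau=\max_{j\in[q]}V_j^\tau$. This environment is not a CMDP on
$(\Sc,\Ac)$, because its costs depend on the past. We show that a safe
learner must nevertheless be safe in it.

Say that $\tau$ has \emph{finite memory} if there are a finite set $\Zc$,
an element $z_0$, a subset $\Zc_1$, and a measurable map $\Phi$ such
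that the recursion $z_{t+1}=\Phi(z_t,s_t,a_t)$ has $z_{t+1}\in\Zc_1$
exactly when $\tau\le t$, for all $t\le T$.

\begin{lemma}\longthmtitle{Atomless states can hide memory}\label{lem:memory}
  Suppose Assumptions~\ref{as:lip} and~\ref{as:atomless} hold, $\tau$
  has finite memory, and $\bar V^\tau(\theta_0)<-\epsilon$. If a
  $(\delta,\epsilon)$-safe learner is run in $\Mc^\tau$, the probability
  that it ever executes a policy with $\bar V^\tau>-\epsilon$ is at
  most~$\delta$.
\end{lemma}
\begin{proof}
  \emph{Step 1: a random CMDP.} Since $\Sc$ is standard Borel, it has a
  nested sequence of finite measurable partitions that separates points.
  Give the cells of the $m$-th partition independent uniform labels in
  $\Zc$, and let $\ell(s)$ be the label of the cell of~$s$. Define a CMDP
  $\Mc_m$ on $(\Sc,\Ac)$ as follows. Its initial law is $\eta$
  conditioned on $\ell(s_0)=z_0$. Its kernel is $P(\cdot|s,a)$
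  conditioned on $\ell(s')=\Phi(\ell(s),s,a)$. If a conditioning event
  has probability zero, we keep the original law. Its constraint costs
  equal $1$ when $\Phi(\ell(s),s,a)\in\Zc_1$, and all its other costs are
  those of~$\Mc$.

  \emph{Step 2: indistinguishability.} Fix any learner and any $n$. We
  claim that the law of its first $n$ parameters and episodes in $\Mc_m$,
  averaged over the labels, converges in total variation to the
  corresponding law in $\Mc^\tau$ as $m\to\infty$.

  Generate each state of $\Mc_m$ by rejection sampling. That is, draw
  candidates from $\eta$ or $P(\cdot|s,a)$ until one has the required
  label, and reveal the label of a cell only when a candidate first
  falls in it. Compare this with an ideal experiment in which every
  candidate receives a new independent uniform label. The two
  experiments can be coupled to agree until two candidates fall in the
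  same cell. If the required label has probability zero, such a
  repetition occurs before any candidate is accepted, so our convention
  for that case does not affect the coupling.

  In the ideal experiment, acceptance is independent of the position of
  the candidate. The accepted states therefore follow the dynamics of
  $\Mc$ and carry the labels $z_t$, so the observed data have the law of
  $\Mc^\tau$. This experiment does not depend on~$m$. Almost surely it
  uses finitely many candidates, and they are distinct by
  Assumption~\ref{as:atomless}. Hence the probability that two of them
  share a cell tends to zero, which proves the claim.

  \emph{Step 3: convergence of values.} Let $V_j^m$ be the values in
  $\Mc_m$. Fix $\theta$, $j\in[q]$, and $\iota>0$, and apply Step~2 to the
  learner that executes $\theta$ in all $n$ episodes. By Chebyshev's
  inequality, its average normalized cost is within $\iota$ of
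  $V_j^m(\theta)$ in $\Mc_m$, and within $\iota$ of $V_j^\tau(\theta)$ in
  $\Mc^\tau$, each with probability at least $1-1/(n\iota^2)$. Thus
  \[
    \limsup_{m\to\infty}\Prob\big(|V_j^m(\theta)-V_j^\tau(\theta)|>2\iota\big)
    \le2/(n\iota^2).
  \]
  Since $n$ is arbitrary, $V_j^m(\theta)\to V_j^\tau(\theta)$ in
  probability. All these functions have a common Lipschitz constant
  by~\eqref{eq:lip}, and $\Theta$ is compact. Hence
  $\Delta_m=\max_{j\in[q]}\sup_\theta|V_j^m(\theta)-V_j^\tau(\theta)|$
  tends to zero in probability.

  \emph{Step 4: conclusion.} Consider now the $(\delta,\epsilon)$-safe
  learner. Take $\iota>0$ with $\bar V^\tau(\theta_0)\le-\epsilon-\iota$.
  Let $F$ be the event that one of the first $n$ executed policies has
  $\bar V^\tau>-\epsilon+\iota$. For any labeling with
  $\Delta_m\le\iota$, the policy $\theta_0$ is $\epsilon$-safe in
  $\Mc_m$, while on $F$ some executed policy is not. So $F$ has
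  probability at most $\delta$ in that CMDP. By Steps~2 and~3, $F$ has
  probability at most $\delta$ in $\Mc^\tau$. Finally, let
  $\iota\downarrow0$ and $n\to\infty$.
\end{proof}

\begin{theorem}\longthmtitle{Confinement to the reachable set}\label{th:lower}
  Suppose Assumptions~\ref{as:lip} and~\ref{as:atomless} hold. Let
  $L,\epsilon\ge0$, put $\varrho=\Nc e^{8-L}$, and assume
  $\bar V(\theta_0)+2\varrho<-\epsilon$. For every
  $(\delta,\epsilon)$-safe learner run in $\Mc$ and every~$n$,
  \[
    \Prob\big(\text{one of the first $n$ executed policies is outside }
    \Rc(L,\epsilon)\big)\le\delta+n\varrho.
  \]
\end{theorem}
\begin{proof}
  Write $U=\Rc(L,\epsilon)$. We build a single alarm that policies in $U$
  rarely trigger and that makes every other policy violate the margin.
  Let $I$ be the set of centers of coarse cells, and let $I_U$ contain
  the centers of those that meet~$U$. For $b\in I$, define the rounded
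  log-likelihood ratio
  \[
    \phi_b^t=\frac1{T+1}\sum_{k=0}^t\Big\lfloor(T+1)
    \log\frac{\pi_{b,k}(a_k|s_k)}{\pi_{\theta_0,k}(a_k|s_k)}\Big\rfloor.
  \]
  By~\eqref{eq:lip}, every $\theta$ in the cell of $b$ satisfies
  \begin{equation}\label{eq:round}
    \big|\log(p_\theta^t/p_{\theta_0}^t)-\phi_b^t\big|\le2.
  \end{equation}
  Let
  \[
    \tau=\min\Big\{t\le T:\ \max_{b\in I}\phi_b^t-
    \max_{b\in I_U}\phi_b^t>L-4\Big\}.
  \]
  The one-step log-ratios are bounded by $GD$, so each $\phi_b^t$ takes
  finitely many values. Hence $\tau$ has finite memory: it suffices to
  store the time, these sums, and whether the alarm has occurred.

  Let $\theta\notin U$. If $t=\sigma(\theta,U,L)\le T$,
  then~\eqref{eq:round} shows that the inequality defining $\tau$ holds
  at time~$t$. So $\tau\le\sigma(\theta,U,L)$. Since $U$ is saturated,
  \begin{equation}\label{eq:outside}
    \bar V^\tau(\theta)\ge\bar W(\theta|U,L)>-\epsilon.
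  \end{equation}

  Let $\vartheta\in U$. If $\tau\le T$, then~\eqref{eq:round} gives
  $p_b^\tau/p_\vartheta^\tau>e^{L-8}$ for some $b\in I$. Under
  $\Prob_\vartheta$, each ratio $p_b^t/p_\vartheta^t$ is a nonnegative
  martingale with mean one. Ville's inequality and a union bound give
  \begin{equation}\label{eq:rare}
    \Prob_\vartheta(\tau\le T)\le\varrho.
  \end{equation}
  In particular,
  $\bar V^\tau(\theta_0)\le\bar V(\theta_0)+2\varrho<-\epsilon$. By
  Lemma~\ref{lem:memory} and~\eqref{eq:outside}, the learner leaves $U$
  in $\Mc^\tau$ with probability at most~$\delta$.

  Couple the runs in $\Mc$ and $\Mc^\tau$ so that they agree until an
  episode has $\tau\le T$. By~\eqref{eq:rare}, the probability that this
  happens in the first $n$ episodes and before the learner leaves $U$ is
  at most $n\varrho$. The result follows.
\end{proof}

\begin{corollary}\longthmtitle{Optimality in each environment}\label{cor:instance}
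  Suppose Assumptions~\ref{as:lip} and~\ref{as:atomless} hold,
  $\delta\le1/4$, $\epsilon\in(0,1]$, and $\theta_0$ is
  $2\epsilon$-safe in~$\Mc$. Suppose some $(\delta,\epsilon)$-safe
  learner, run in $\Mc$, executes a policy with $V_0\le y$ within $n$
  episodes with probability at least $1/2$. Then, with probability at
  least $1-\delta$, CE-RL executes a safe policy with
  $V_0\le y+\epsilon$ within
  \[
    O\Big(n\cdot\frac{d\,\Nc^3}{\epsilon^3}
    \log\frac{2dq\Nc n}{\epsilon\delta}\Big)
  \]
  episodes.
\end{corollary}
\begin{proof}
  Take $L=8+\log(8n\Nc/\epsilon)$, so that $\varrho=\epsilon/(8n)$. By
  Theorem~\ref{th:lower}, the given learner leaves $\Rc(L,\epsilon)$
  within $n$ episodes with probability at most $3/8$. Hence this set
  contains a policy with $V_0\le y$. Apply
  Theorem~\ref{th:upper}\ref{it:reach}.
\end{proof}

The competing learner may use models, critics, or a correct guess of
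$\Mc$. It is only required to remain safe when its guess is wrong.

\section{The Exponent for Long Horizons}

We now compute the cost of reaching a given level. Fix $\Mc$,
$\theta_0$, $\delta$, and a family of time-invariant policies
$\pi_\theta$. We let $H\to\infty$ with
\begin{equation}\label{eq:regime}
  \gamma=1-1/H,\qquad H\log H\le T\le H^2.
\end{equation}
Then $\gamma^{T+1}\le1/H$ and $\Nc=O(H^{2d})$. In this section, constants
may depend on the fixed data and on the target level, but not on $H$
or~$T$.

\begin{assumption}\longthmtitle{Uniform ergodicity}\label{as:ergodic}
  There are $C_0>0$ and $\rho\in(0,1)$ with the following property. For
  each $\theta\in\Theta$, the state process has an invariant law
  $m_\theta$, and from every initial state the law of $s_t$ is within
  $C_0\rho^t$ of $m_\theta$ in total variation.
\end{assumption}

Let $v_j(\theta)$ be the mean of $R_j(s,a,s')$ when $s\sim m_\theta$,
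$a\sim\pi_\theta(\cdot|s)$, and $s'\sim P(\cdot|s,a)$. Define the
\emph{margin}, the long-run safe set, and the \emph{relative entropy
rate} by
\[
  \mu(\theta)=-\max_{j\in[q]}v_j(\theta),\qquad
  \Cc=\{\theta\in\Theta:\mu(\theta)\ge0\},\qquad
  \kappa(\theta\|\vartheta)=
  \E_{s\sim m_\theta,\,a\sim\pi_\theta(\cdot|s)}
  \log\frac{\pi_\theta(a|s)}{\pi_\vartheta(a|s)}.
\]
By Lemma~\ref{lem:ergodic}, $v_j$, $\mu$, and $\kappa$ are continuous.
The same lemma gives a constant $C_1$ such that, for all $\theta$ and
all alarm times $\sigma$,
\begin{equation}\label{eq:key}
  |V_j(\theta)-v_j(\theta)|\le\frac{C_1}H,\qquad
  \Big|\max_{j\in[q]}\E_\theta J_j(\sigma)+\mu(\theta)
  -(1+\mu(\theta))\,\E_\theta\gamma^\sigma\Big|\le\frac{C_1}H.
\end{equation}

\begin{assumption}\longthmtitle{Regular safe set}\label{as:geometry}
  The set $\Theta$ is a closed ball and $\mu(\theta_0)>0$. The functions
  $v_1,\dots,v_q$ extend to continuously differentiable functions
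  near~$\Theta$. The constraints $v_j\le0$, $j\in[q]$, together with the
  quadratic constraint defining $\Theta$, satisfy MFCQ on~$\Cc$. Finally,
  $\kappa(\theta\|\vartheta)>0$ whenever $\theta$ and $\vartheta$ lie in
  different connected components of~$\Cc$.
\end{assumption}

By Lemma~\ref{lem:geometry}, $\Cc$ has finitely many components. For each
component $K$, the set $K^\circ=\{\theta\in K:\mu(\theta)>0\}$ is
path-connected and dense in~$K$. Define the \emph{jump cost}
\begin{equation}\label{eq:jump}
  \Psi(\vartheta,\theta)=\kappa(\theta\|\vartheta)
  \log\Big(1+\frac1{\mu(\theta)}\Big),\qquad
  \Psi(K,K')=\min_{\vartheta\in K,\ \theta\in(K')^\circ}\Psi(\vartheta,\theta)
  \quad(K\ne K').
\end{equation}
The minimum is attained and positive. Indeed, $\kappa$ is bounded away
from zero between different components, and the logarithm is at least
$\log2$ and diverges as $\mu\downarrow0$. Let $K_0$ be the component
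of~$\theta_0$. The \emph{barrier} of a component is
\[
  \Gamma(K_0)=0,\qquad
  \Gamma(K)=\min_{K_0,K_1,\dots,K_r=K}\ \max_{i\in[r]}\Psi(K_{i-1},K_i)
  \quad(K\neq K_0),
\]
where the minimum is over sequences of distinct components.

The intuition behind~\eqref{eq:jump} is as follows. With $e^L$ episodes
of $\vartheta$, one can predict the costs of $\theta$ for about
$t=L/\kappa$ steps. The slack $\mu(1-\gamma^t)$ gathered in these steps
must pay for the unknown remainder $\gamma^t$. This requires
$t\approx H\log(1+1/\mu)$, that is, $L\approx H\Psi$.

\begin{theorem}\longthmtitle{Exact exponent}\label{th:law}
  Suppose Assumptions~\ref{as:lip}--\ref{as:geometry}
  and~\eqref{eq:regime} hold. Let $y>\min_\Cc v_0$ differ from the
  finitely many numbers $\min_Kv_0$, and put
  \[
    \Gamma=\min\{\Gamma(K):\ \min\nolimits_Kv_0<y\}.
  \]
  The following hold for all large $H$.
  \begin{enumerate}
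  \item\label{it:law-upper} With probability at least $1-\delta$, CE-RL
    executes only safe policies and executes one with $V_0\le y$ within
    $H^{O(1)}e^{H\Gamma}$ episodes.
  \item\label{it:law-lower} If $\Gamma>0$, then for every $\delta$-safe
    learner and every $n$, the probability of executing a policy with
    $V_0\le y$ within $n$ episodes is at most
    \[
      \delta+n\,e^{-H\Gamma+r_H},\qquad r_H=O(\sqrt{H\log H}).
    \]
  \item\label{it:law-sharp} If $\Gamma>0$, let $\Uc$ be the union of the
    components with $\Gamma(K)<\Gamma$, and let $\Vc=\Cc\setminus\Uc$.
    Suppose there are $\vartheta^*\in\Uc$ and $c>0$ such that
    \begin{equation}\label{eq:growth}
      \Psi(\vartheta,\theta)\ge\Gamma+c\norm{\vartheta-\vartheta^*}^2
      \quad\text{for all }\vartheta\in\Uc\text{ and }
      \theta\in\Vc\text{ with }\mu(\theta)>0.
    \end{equation}
    Then~\ref{it:law-lower} holds with $r_H=O(\log H)$.
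  \end{enumerate}
  Furthermore, $\Gamma=0$ if and only if $\min_{K_0}v_0<y$.
\end{theorem}
\begin{proof}
  The last statement holds because jump costs between components are
  positive.

  \ref{it:law-upper}: Put $L=H\Gamma+\log H$ and $\Rc=\Rc(L,1/H)$. Choose
  a route $K_0,\dots,K_r$, possibly with $r=0$, whose jumps cost at most
  $\Gamma$ and with $\min_{K_r}v_0<y$. By density, there is
  $\theta^*\in K_r^\circ$ with $v_0(\theta^*)<y$. We show that
  $\theta^*\in\Rc$ for large~$H$. The claim then follows from
  Theorem~\ref{th:upper} and~\eqref{eq:key}.

  \emph{Travel inside a component.} Suppose that a fixed point of
  $K^\circ$ belongs to $\Rc$ for all large $H$. This holds for $K_0$, with
  the point $\theta_0$. By~\eqref{eq:key}, parameters with
  $\mu\ge(C_1+1)/H$ are $(1/H)$-safe. Since $K^\circ$ is path-connected,
  Lemma~\ref{lem:path} shows that every fixed point of $K^\circ$ belongs
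  to $\Rc$ for large $H$. Now fix $\vartheta\in K$, and take $\xi$ and
  $h_0$ from Lemma~\ref{lem:geometry}\ref{it:inward}. Moving first to
  $\vartheta+h_0\xi$ and then along the segment toward $\vartheta$ shows
  that
  \[
    \vartheta_H=\vartheta+\frac{C_1+1}H\,\xi\in\Rc
    \quad\text{for large }H.
  \]

  \emph{Jump to the next component.} Let $K'$ follow $K$ on the route,
  and let $(\vartheta,\theta)$ attain $\Psi(K,K')$. Write
  $\mu=\mu(\theta)>0$, $\kappa=\kappa(\theta\|\vartheta)>0$, and
  $\kappa_H=\kappa(\theta\|\vartheta_H)=\kappa+O(1/H)$. By
  Lemma~\ref{lem:ergodic}\ref{it:mart}, under $\Prob_\theta$,
  \[
    \big|\log(p_\theta^{t-1}/p_{\vartheta_H}^{t-1})-t\kappa_H-Y_t\big|\le b,
  \]
  where $b$ is a constant and $Y_t$ is a martingale with increments
  bounded by~$b$. Let $\lambda>0$ solve
  $\lambda\kappa_H+\lambda^2b^2/2=1/H$, so that
  $\lambda=1/(H\kappa)+O(H^{-2})$. The process
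  $\exp(\lambda Y_t-\lambda^2b^2t/2)$ is a supermartingale. Let
  $\sigma=\sigma(\theta,\{\vartheta_H\},L)$. On $\{\sigma\le T\}$, its
  value at the stopping time $\sigma+1$ is at least
  $\exp(\lambda(L-b)-(\sigma+1)/H)$. Optional stopping,
  $\gamma\le e^{-1/H}$, and $\gamma^{T+1}\le1/H$ give
  \[
    \E_\theta\gamma^\sigma\le e^{1/H-\lambda(L-b)}+\frac1H
    =e^{-\Gamma/\kappa}\Big(1-\frac{\log H}{H\kappa}\Big)+O(1/H).
  \]
  Since $\Psi(\vartheta,\theta)\le\Gamma$, we have
  $e^{-\Gamma/\kappa}\le\mu/(1+\mu)$. By~\eqref{eq:key},
  \[
    \bar W(\theta|\Rc,L)\le\bar W(\theta|\{\vartheta_H\},L)
    \le-\frac{\mu\log H}{H\kappa}+O(1/H)\le-\frac1H
  \]
  for large $H$. Thus the fixed point $\theta\in(K')^\circ$ belongs
  to~$\Rc$. Induction along the route gives $\theta^*\in\Rc$.

  \ref{it:law-lower} and~\ref{it:law-sharp}: For components
  $K\subset\Uc$ and $K'\subset\Vc$, we have
  $\Gamma\le\Gamma(K')\le\max\{\Gamma(K),\Psi(K,K')\}$, and so
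  $\Psi(K,K')\ge\Gamma$. Hence~\eqref{eq:growth} always holds with $c=0$
  and any $\vartheta^*\in\Uc$. We treat both claims at once, with
  $c\ge0$. The plan is to show that the safe policies near $\Uc$ form a
  saturated set.

  \emph{Step 1: the candidate set.} By the choice of $y$, we have
  $v_0>y$ on~$\Uc$. Choose disjoint compact neighborhoods $\Uc'$ and
  $\Vc'$ of $\Uc$ and $\Vc$ in $\Theta$, and $\kappa_0>0$, such that
  $v_0>y$ on $\Uc'$ and $\kappa(\theta\|\vartheta)\ge\kappa_0$ for
  $\theta\in\Vc'$ and $\vartheta\in\Uc$. By~\eqref{eq:key} and
  Lemma~\ref{lem:geometry}\ref{it:error}, every safe policy is within
  $O(1/H)$ of~$\Cc$. Let $U$ be the set of safe policies in~$\Uc'$. For
  large $H$, this set contains $\theta_0$, lies within $O(1/H)$ of $\Uc$,
  and satisfies $V_0>y$. All other safe policies lie in~$\Vc'$. Unsafe
  policies have $\bar W\ge\bar V>0$. Therefore $U$ is $(L,0)$-saturated
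  provided that
  \begin{equation}\label{eq:goal}
    \bar W(\theta|U,L)>0\quad\text{for every safe }\theta\in\Vc'.
  \end{equation}
  Fix such a $\theta$ and write $\mu=\mu(\theta)\in[-C_1/H,1]$. All
  constants below are uniform in~$\theta$. Define
  \[
    \bar\alpha=\max\{1,(\Gamma+cD^2)/\kappa_0\},\qquad
    \alpha=\min\{\bar\alpha,\log(1+1/\mu)\},
  \]
  with $\alpha=\bar\alpha$ if $\mu\le0$. Then
  $\log2\le\alpha\le\bar\alpha$ and
  \begin{equation}\label{eq:alpha}
    (1+\mu)e^{-\alpha}\ge\mu,\qquad
    \alpha\,\kappa(\theta\|\vartheta)\ge\Gamma+c\norm{\vartheta-\vartheta^*}^2
    \quad(\vartheta\in\Uc).
  \end{equation}
  The second inequality follows from the choice of $\bar\alpha$ if
  $\alpha=\bar\alpha$, and from~\eqref{eq:growth} otherwise.

  \emph{Step 2: reduction to one process.} For $\vartheta\in\Uc$, let
  $Z_t(\vartheta)=\log(p_\theta^{t-1}/p_\vartheta^{t-1})
  -t\kappa(\theta\|\vartheta)$, with $Z_0=0$. The difference
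  $Z_t(\vartheta)-Z_t(\vartheta^*)$ is the centered sum of
  $\log(\pi_{\vartheta^*}/\pi_\vartheta)$, a function bounded by
  $G\norm{\vartheta-\vartheta^*}$. Let $\bar t=\lceil2\bar\alpha H\rceil$,
  which is at most $T$ for large~$H$. Take a $(1/H)$-net of $\Uc$ with
  $O(H^d)$ points. By Lemma~\ref{lem:ergodic}\ref{it:mart}, Azuma's
  inequality, and a union bound, there are a constant $C_2$ and an event
  $\Ec$ with $\Prob_\theta(\Ec)\ge1-1/H$ on which
  \[
    |Z_t(\vartheta^*)|\le C_2\sqrt{t\log H},\qquad
    |Z_t(\vartheta)-Z_t(\vartheta^*)|\le
    C_2\norm{\vartheta-\vartheta^*}\sqrt{t\log H}
  \]
  for all $t\le\bar t$ and all net points~$\vartheta$. Each point of $U$
  is within $O(1/H)$ of the net. Replacing it by a nearest net point
  changes the log-likelihood of $t\le\bar t$ steps by at most a
  constant~$C_3$. Put $S_t=t\Gamma/\alpha+Z_t(\vartheta^*)$. On $\Ec$,
  \eqref{eq:alpha} gives
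  \begin{equation}\label{eq:walk}
    \inf_{\vartheta\in U}\log\frac{p_\theta^{t-1}}{p_\vartheta^{t-1}}
    \ge S_t-F_H\quad(1\le t\le\bar t),\qquad
    F_H=C_3+\max_{\substack{0\le x\le D\\0\le t\le\bar t}}
    \Big(C_2x\sqrt{t\log H}-\frac{ctx^2}{\bar\alpha}\Big).
  \end{equation}
  We always have $F_H=O(\sqrt{H\log H})$. If $c>0$, maximizing over
  $x\sqrt t$ gives $F_H=O(\log H)$. Set
  \[
    L=H\Gamma-\log H-F_H.
  \]

  \emph{Step 3: the alarm comes early.} Let $\zeta$ be the first $t$ with
  $S_t>H\Gamma-\log H$, capped at~$\bar t$. On $\Ec$, we have
  $S_{\bar t}\ge2H\Gamma-O(\sqrt{H\log H})$, so the threshold is crossed
  by time $\bar t$ for large~$H$. By~\eqref{eq:walk},
  $\sigma:=\sigma(\theta,U,L)<\zeta$ on~$\Ec$. The increments of $S_t$
  are bounded, so $S_\zeta\le H\Gamma-\log H+O(1)$ always. Optional
  stopping and Lemma~\ref{lem:ergodic}\ref{it:mart} give
  $\E_\theta Z_\zeta(\vartheta^*)=O(1)$. Consequently,
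  \[
    \E_\theta\zeta\le\alpha H-\frac\alpha\Gamma\log H+O(1).
  \]
  By Jensen's inequality and $\log\gamma=-1/H+O(H^{-2})$,
  \[
    \E_\theta\gamma^\sigma\ge\E_\theta\gamma^\zeta-\frac1H
    \ge\gamma^{\E_\theta\zeta}-\frac1H
    \ge e^{-\alpha}\Big(1+\frac{\alpha\log H}{\Gamma H}\Big)-O(1/H).
  \]
  Inserting this in~\eqref{eq:key} and using~\eqref{eq:alpha}, we obtain
  \[
    \bar W(\theta|U,L)\ge
    (1+\mu)\frac{\alpha e^{-\alpha}}{\Gamma}\,\frac{\log H}H-O(1/H)>0
  \]
  for large $H$, uniformly in $\theta$. This proves~\eqref{eq:goal}.

  \emph{Step 4: conclusion.} We have shown that $\Rc(L,0)\subset U$, so
  $V_0>y$ on $\Rc(L,0)$. Moreover, $\varrho=\Nc e^{8-L}\to0$, while
  $\bar V(\theta_0)\to-\mu(\theta_0)<0$. Theorem~\ref{th:lower} applies
  with $\epsilon=0$ and gives both claims, with
  $r_H=F_H+\log H+\log\Nc+8$.
\end{proof}

Thus, for $\delta<1/2$, the least number of episodes with which a
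$\delta$-safe learner reaches level $y$ with probability $1/2$ is
$\exp(H\Gamma+o(H))$. Taking $y$ just above $\min_\Cc v_0$ gives the cost
of approaching the global optimum. Without the safety requirement,
$H^{O(1)}$ episodes suffice for every such $y$: by~\eqref{eq:lip}, one
can simply run and evaluate all policies in a grid of polynomial size.

\begin{remark}\longthmtitle{Shape of the optimal route}
  {\rm The exponent does not depend on the confidence $\delta$, and it is
    determined by the hardest jump alone. A component with a poor
    objective value can therefore be useful as a stepping stone. An
    optimal jump lands at a point with positive margin, since the cost
    diverges where the margin vanishes. \demo}
\end{remark}

The barrier depends on the policy family, and one additional parameter
removes it. For $(\theta,x)\in\Theta\times[0,T+1]$, consider the policy
that uses at time $t$ the parameter
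\begin{equation}\label{eq:switch}
  \theta_0+\min\{1,\max\{0,x-T+t\}\}\,(\theta-\theta_0).
\end{equation}
It follows $\theta_0$ and then switches to $\theta$, with at most one
interpolated step in between.

\begin{corollary}\longthmtitle{One switch removes the barrier}\label{cor:switch}
  Suppose Assumptions~\ref{as:lip} and~\ref{as:ergodic}
  and~\eqref{eq:regime} hold, $\Theta$ is convex, and $\mu(\theta_0)>0$.
  Fix $\theta^*$ with $\mu(\theta^*)>0$. Run CE-RL on the
  family~\eqref{eq:switch} from $(\theta_0,0)$. For large $H$, with
  probability at least $1-\delta$, it executes only safe policies and
  executes one with $V_0\le V_0(\theta^*)+1/H$ within $H^{O(1)}$
  episodes.
\end{corollary}
\begin{proof}
  The enlarged family satisfies Assumption~\ref{as:lip} with constant
  $G(1+D)$, and it has $H^{O(1)}$ coarse cells. Consider the polygonal
  path from $(\theta_0,0)$ through $(\theta^*,0)$ to $(\theta^*,T+1)$. On
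  the first segment the policy equals $\theta_0$, and at the endpoint it
  equals $\theta^*$. On the second segment, apply
  Assumption~\ref{as:ergodic} before and after the switch. At $i$ steps
  into either phase, the expected cost is within $2C_0\rho^i$ of
  $v_j(\theta_0)$ or $v_j(\theta^*)$, respectively. Hence
  $\bar V\le-\min\{\mu(\theta_0),\mu(\theta^*)\}+O(1/H)$ along the whole
  path. By Lemma~\ref{lem:path}, the endpoint lies in $\Rc(1,1/H)$ for
  large $H$. Apply Theorem~\ref{th:upper}.
\end{proof}

\section{Example}

An exponential barrier appears already with one parameter and two
actions. Consider an actuator with a limit on how often it may change
position. Let $\Ac=\{0,1\}$ and $\Sc=\{0,1\}\times[0,1]$, with $\eta$
uniform. After action $a$, the next state is $(a,\omega)$, where $\omega$
is a new uniform sensor reading. The learner is not told that this
reading is irrelevant. Policy $\theta\in[1/10,9/10]$ selects action $1$
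with probability~$\theta$. The objective cost is $R_0=-a$. The constraint
cost is $1$ if the action differs from the first coordinate of the
state, and $-4/5$ otherwise. Then
\[
  v_0(\theta)=-\theta,\qquad
  \mu(\theta)=\tfrac{18}5\big(\theta-\tfrac13\big)\big(\theta-\tfrac23\big),
  \qquad
  \kappa(\theta\|\vartheta)=\theta\log\frac\theta\vartheta
  +(1-\theta)\log\frac{1-\theta}{1-\vartheta}.
\]
The components of $\Cc$ are $[1/10,1/3]$ and $[2/3,9/10]$.
Assumptions~\ref{as:lip}--\ref{as:geometry} hold with $\theta_0=1/5$ and
$G=10$. For $\vartheta$ in the first component and $\theta$ in the
second,
$\partial_\vartheta\kappa=-(\theta-\vartheta)/(\vartheta(1-\vartheta))\le-3/2$.
Hence the best jump starts at $\vartheta^*=1/3$, and~\eqref{eq:growth}
holds with $c=1$. For every $y\in(-9/10,-1/3)$,
\[
  \Gamma=\min_{2/3<\theta\le9/10}\kappa\big(\theta\,\|\,\tfrac13\big)
  \log\Big(1+\frac1{\mu(\theta)}\Big).
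\]
Numerically, $\Gamma\approx0.78$, with landing point $\theta\approx0.82$.
By Theorem~\ref{th:law}, for $\delta<1/2$, the best $\delta$-safe learner
needs $e^{H\Gamma}$ episodes, up to polynomial factors, to reach
level~$y$. By Corollary~\ref{cor:switch}, polynomially many suffice if it
may switch once per episode.

\section{Conclusions}

Off-policy data let an anytime safe learner leave the region where it
starts and compete with every strictly safe policy of a compact family
with Lipschitz log-probabilities. In atomless environments, the safely
reachable set describes what is possible with a given budget, up to
polynomial factors for fixed dimension and a small change in the safety
margin. Under ergodicity and regularity assumptions, the cost has an
explicit exponent, set by the hardest jump between components of the
safe set. Two limitations remain. Our overhead is exponential in the
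dimension of the parameter, so the comparison between learners is
informative only when $d\log T$ is small relative to~$T$. Also, the lower
bounds concern learners with no prior knowledge of the dynamics. It would
be useful to know how the exponent changes when smoothness or mixing
bounds are available, and whether local methods such as the robust safe
gradient flow can exploit the switching parameter efficiently.

\appendix

\begin{lemma}\longthmtitle{Ergodic sums}\label{lem:ergodic}
  Suppose Assumptions~\ref{as:lip} and~\ref{as:ergodic}
  and~\eqref{eq:regime} hold. Let $\Fc_t$ be generated by
  $(s_0,a_0,\dots,s_t)$. There is a constant $C_1$ such that, for all
  $\theta\in\Theta$:
  \begin{enumerate}
  \item\label{it:mart} if $|f|\le b$ and $\bar f$ is the stationary mean
    of $f(s,a,s')$ under $\theta$, then
    $\sum_{k<t}(f(s_k,a_k,s_{k+1})-\bar f)$ differs by at most $C_1b$
    from an $(\Fc_t)$-martingale that starts at zero and has increments
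    bounded by $C_1b$;
  \item\label{it:key} the bounds~\eqref{eq:key} hold.
  \end{enumerate}
  Moreover, $v_0,\dots,v_q$ and $\kappa$ are continuous, and $\kappa$ is
  $G$-Lipschitz in its second argument.
\end{lemma}
\begin{proof}
  \ref{it:mart}: Write $f_k=f(s_k,a_k,s_{k+1})$ and, letting the process
  run indefinitely, put
  $g(s)=\sum_{k\ge0}(\E_\theta[f_k|s_0=s]-\bar f)$. Then
  $|g|\le2C_0b/(1-\rho)$. By the Markov property,
  $f_k-\bar f+g(s_{k+1})-g(s_k)$ has conditional mean zero given~$\Fc_k$.
  Summing these increments proves the claim.

  \ref{it:key}: Take $f=R_j$ and $\beta_t=\gamma^t\one\{t\le\sigma\}$.
  These weights are $\Fc_t$-measurable, nonincreasing, and in $[0,1]$.
  Therefore
  \[
    \Big|\E_\theta\sum_{t=0}^T\beta_t(R_{j,t}-v_j)\Big|
    =\Big|\E_\theta\sum_{t=0}^T\beta_t(g(s_t)-g(s_{t+1}))\Big|
    \le2\sup|g|,
  \]
  by summation by parts. Dropping the term $t=\sigma$ changes the first
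  sum by at most~$2$. Multiplying by $1-\gamma=1/H$ and
  using~\eqref{eq:J} gives
  \[
    \E_\theta J_j(\sigma)=v_j(1-\E_\theta\gamma^\sigma)
    +\E_\theta\gamma^\sigma-\gamma^{T+1}+O(1/H).
  \]
  Recall that $\gamma^{T+1}\le1/H$. Taking $\sigma=T+1$ gives the first
  bound in~\eqref{eq:key}. Maximizing over $j\in[q]$ gives the second.

  Finally, the laws of $t$ steps from a common state under $\theta$ and
  $\vartheta$ are within $tG\norm{\theta-\vartheta}$ in total variation.
  So $m_\theta$ and $m_\vartheta$ are within
  $2C_0\rho^t+tG\norm{\theta-\vartheta}$ for every~$t$. The stationary law
  of $(s,a,s')$ is thus continuous in $\theta$ in total variation. The
  remaining claims follow from this and Assumption~\ref{as:lip}.
\end{proof}

\begin{lemma}\longthmtitle{Geometry of the safe set}\label{lem:geometry}
  Under Assumption~\ref{as:geometry}:
  \begin{enumerate}
  \item\label{it:inward} for each $\vartheta\in\Cc$ there are $\xi$ and
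    $h_0>0$ such that $\vartheta+h\xi\in\Theta$ and
    $\mu(\vartheta+h\xi)\ge h$ for $h\in[0,h_0]$;
  \item\label{it:components} $\Cc$ has finitely many components, and each
    $K^\circ$ is path-connected and dense in $K$;
  \item\label{it:error} there is $C$ such that
    $\operatorname{dist}(\theta,\Cc)\le C\max\{0,-\mu(\theta)\}$ for all
    $\theta\in\Theta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $g$ be the maximum of $v_1,\dots,v_q$ and the quadratic function
  defining~$\Theta$. Fix $\vartheta\in\Cc$. Scale an MFCQ direction $\xi$
  so that all active constraints have derivative at most $-2$ along it.
  By continuity, there are $h_0>0$ and an open ball $O_\vartheta$ around
  $\vartheta$ such that
  \begin{equation}\label{eq:mfcq}
    g(\theta)\le h_0/2,\qquad
    g(\theta+h\xi)\le\max\{g(\theta),0\}-h
    \qquad(\theta\in O_\vartheta,\ 0\le h\le h_0).
  \end{equation}
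  Taking $\theta=\vartheta$ gives~\ref{it:inward} and the density claim.

  \ref{it:components}: By~\eqref{eq:mfcq}, $g<0$ on the ball
  $O_\vartheta+h_0\xi$. Each point of $O_\vartheta\cap\Cc$ is joined to
  this ball by a segment on which $g<0$, except possibly at its start.
  So $O_\vartheta\cap\Cc$ lies in one component of $\Cc$, and compactness
  gives finitely many components. Also, the points of
  $O_\vartheta\cap\Cc$ with $\mu>0$ lie in one path component of
  $\{\theta\in\Theta:\mu(\theta)>0\}$. Assign this path component
  to~$\vartheta$. By density, the assignment is locally constant on
  $\Cc$, and hence constant on each~$K$. Thus $K^\circ$ is path-connected.

  \ref{it:error}: For $\theta\in O_\vartheta\cap\Theta$, take
  $h=\max\{0,-\mu(\theta)\}$ in~\eqref{eq:mfcq} to get
  $\theta+h\xi\in\Cc$. Finitely many of the balls $O_\vartheta$
  cover~$\Cc$. On the rest of $\Theta$, the function $-\mu$ is bounded
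  below by a positive constant, and the distance to $\Cc$ is at most~$D$.
\end{proof}

\begin{lemma}\longthmtitle{Standard inequalities, cf.~\cite{BLM,Williams}}\label{lem:ineq}
  \begin{enumerate}
  \item (Bernstein) Let $X_1,\dots,X_n$ be independent copies of $X$,
    with $|X-\E X|\le b$ and variance at most $v$. For $u>0$, their
    average is within $\sqrt{2vu/n}+2bu/(3n)$ of $\E X$ with probability
    at least $1-2e^{-u}$.
  \item (Azuma) Let $Y_t$ be a martingale with $Y_0=0$ and increments
    bounded by $b$. Then $\exp(\lambda Y_t-\lambda^2b^2t/2)$ is a
    supermartingale for every $\lambda$, and
    $\Prob(|Y_t|>x)\le2\exp(-x^2/(2b^2t))$ for $x>0$.
  \item (Ville) A nonnegative martingale with mean one ever exceeds
    $x>0$ with probability at most $1/x$.
  \end{enumerate}
\end{lemma}

\end{document}
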